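# The Cost of Strong Consistency: Lower Bounds on Auxiliary Arguments

Claude

*Autonomous unpublished manuscript*

## Abstract

Polberg translated argumentation frameworks with necessities (AFNs) and extended frameworks with collective defense attacks (EAFCs) into bipolar abstract dialectical frameworks (ADFs). The translations require strong consistency, which can be enforced in a framework with $n$ arguments by adding about $n$ new ones. We show that this is optimal up to a constant factor among translations that keep the admissible sets up to projection and put the complete, preferred and stable extensions in bijection. Explicit AFNs need $n/20-O(\log n)$ new arguments and explicit EAFCs need $n/156-O(1)$, however the relations are rewritten. For EAFCs, little is gained by passing directly to a bipolar ADF: in the worst case, $\Omega(n/\log n)$ new arguments are needed just to make its $ca_2$-admissible and $ca_2$-complete extensions project onto the original ones. If either of these two semantics is given up, $O(\log n)$ new arguments suffice for every EAFC, possibly with exponentially many defense attacks.

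## 1 Introduction

Dung's framework [1] has been extended with necessary support [2], with attacks on attacks [3, 4] and with arbitrary acceptance conditions [5]. Polberg [6] connected these proposals by translating the first two into the third. Her translations produce bipolar ADFs, a class valued for its computational properties [7].

They apply only to *strongly consistent* frameworks, in which no argument both attacks and helps the same target. She notes that an AFN with $n$ arguments can be repaired with at most $n$ new arguments, and that EAFCs can be treated similarly. This repair is local, and one might hope to do much better by rewriting the whole framework. We show how much can be saved, placing no limit on the running time of a translation or on the size of the relations it produces.

- Making an AFN strongly consistent takes $\Theta(n)$ new arguments in the worst case, if admissible sets are preserved and preferred extensions are preserved bijectively (Theorem 4.2).
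- The same holds for EAFCs, if admissible and stable extensions are preserved and complete ones are preserved bijectively (Theorem 4.6).
- Translating an EAFC into any bipolar ADF takes $\Omega(n/\log n)$ new arguments in the worst case, if admissible and complete extensions are preserved. No bijection is assumed (Theorem 4.7).
- For EAFCs, giving up either the admissible or the complete semantics lowers the cost to $O(\log n)$ (Theorem 4.8).

Sections 2 and 3 fix the frameworks and the notion of preservation. Section 4 contains the constructions and results, and Section 5 discusses related work and open questions. The proofs are in the appendix.

## 2 Argumentation Frameworks

All frameworks are finite, and $X+a$ abbreviates $X\cup\{a\}$. In both formalisms below, a **complete** extension is an admissible set containing every argument it defends, and a **preferred** extension is a maximal admissible set. Preferred and stable extensions are complete [2, 6].

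### 2.1 Extended Frameworks with Collective Defense Attacks

**Definition 1.** An **EAFC** is a triple $(A,R,D)$ with attacks $R\subseteq A\times A$ and defense attacks $D\subseteq(2^A\setminus\{\emptyset\})\times R$. If $(B,(x,a))\in D$, we call $B$ a **defense set** of $(x,a)$. Let $X\subseteq A$.

- $x$ **defeats$_X$** $a$ if $(x,a)\in R$ and $X$ includes no defense set of $(x,a)$.
- A **reinstatement set** is a set of defeats$_X$ by members of $X$ such that each defense set of any of them contains the target of one of them. The **discarded set** $X^+$ consists of the targets occurring in reinstatement sets.
- $X$ **defends** $a$ if every argument that defeats$_X$ $a$ lies in $X^+$.
- $X$ is **conflict-free** if no member defeats$_X$ a member. A conflict-free $X$ is **admissible** if it defends its members, and **stable** if $X^+=A\setminus X$.

### 2.2 Frameworks with Necessities

**Definition 2.** An **AFN** is a triple $(A,R,N)$ with $R\subseteq A\times A$ and $N\subseteq(2^A\setminus\{\emptyset\})\times A$. If $(B,a)\in N$, we call $B$ a **supporting set** of $a$. Let $X\subseteq A$.

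- $X$ is **coherent** if each member ends a sequence in $X$ in which every supporting set of every term contains an earlier term. It is **strongly coherent** if, in addition, no member attacks a member.
- The **discarded set** $X^{att}$ consists of those $a$ such that $X$ attacks a member of every coherent set containing $a$.
- $X$ **defends** $a$ if $X+a$ is coherent and all attackers of $a$ lie in $X^{att}$.
- A strongly coherent $X$ is **admissible** if it defends its members, and **stable** if $X^{att}=A\setminus X$.

## 3 Abstract Dialectical Frameworks

We regard each acceptance condition as a function of all arguments, which ignores the non-parents.

**Definition 3.** An **ADF** is a pair $(A,C)$ with a function $C_a:2^A\to\{in,out\}$ for each $a\in A$. A pair $(b,a)$ is **supporting** if $C_a(U)=in$ always implies $C_a(U+b)=in$. It is **attacking** if $C_a(U+b)=in$ always implies $C_a(U)=in$. The ADF is **bipolar** (a BADF) if every pair is supporting or attacking.

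For disjoint $X,Y\subseteq A$, let $[X,Y]=\{U\mid X\subseteq U\subseteq A\setminus Y\}$. An argument $a$ is **decisively in** w.r.t. $(X,Y)$ if $C_a=in$ throughout $[X,Y]$. We need the $ca_2$ family of semantics from [6].

**Definition 4.** A **partially acyclic evaluation** for $x$ consists of a set $P$, a sequence $a_0,\dots,a_j$ of distinct arguments outside $P$, and for each of these arguments $a$ (in $P$ or in the sequence) a minimal pair $(T_a,F_a)$ w.r.t. which $a$ is decisively in. We require that:

- $\bigcup_{a\in P}T_a=P$, and $T_{a_i}\subseteq P\cup\{a_0,\dots,a_{i-1}\}$ for all $i$;
- $x=a_j$, or the sequence is empty and $x\in P$.

The **discarded set** $X^{p+}$ consists of the arguments having no evaluation in which $P\subseteq X$ and all $F_a$ are disjoint from $X$.

**Definition 5.** A set $X$ is **conflict-free** if $C_a(X)=in$ for all $a\in X$, and a **model** if moreover $C_a(X)=out$ for all $a\notin X$. A conflict-free $X$ is **admissible** if its members are decisively in w.r.t. $(X,X^{p+})$, and **complete** if exactly its members are. Maximal admissible sets are **preferred**.

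We omit the prefix $ca_2$, and models play the role of the stable extensions of EAFCs.

### 3.1 Strong Consistency and Auxiliary Arguments

**Definition 6.** An AFN is **strongly consistent** if no attacker of an argument $a$ belongs to a supporting set of $a$. An EAFC is **strongly consistent** if no attacker of an argument $a$ belongs to a defense set of an attack on $a$.

**Theorem 3.1** ([6, Theorems 4.3 and 4.4]). *Given a strongly consistent EAFC, put $C_a(U)=out$ iff some member of $U$ defeats$_U$ $a$. The resulting ADF is bipolar and has the same admissible, complete and preferred extensions as the EAFC. Its models are the stable extensions of the EAFC.*

By strong consistency, every attack of the EAFC is an attacking pair of this ADF. We compare frameworks with different arguments by projection, following Dvořák and Woltran [8].

**Definition 7.** Let $F$ and $F'$ have argument sets $A\subseteq A'$. The members of $H=A'\setminus A$ are **auxiliary**, and the **trace** of $X\subseteq A'$ is $X\cap A$. We say that $F'$ **preserves** a semantics $\sigma$ of $F$ if the traces of its $\sigma$-extensions are exactly the $\sigma$-extensions of $F$. It does so **faithfully** if, in addition, distinct $\sigma$-extensions have distinct traces.

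The following version of Polberg's repair [6, 9] is the benchmark for our bounds.

**Translation 1.** Add a copy $a^*$ of each argument $a$, and replace each supporting set or defense set $B$ by $B^*=\{b^*\mid b\in B\}$. In an AFN, let $\{a\}$ support $a^*$. In an EAFC, add an argument $t$ that attacks each $a^*$, with defense set $\{a\}$.

**Proposition 3.2.** *Translation 1 yields a strongly consistent framework with at most $|A|+1$ auxiliary arguments. It preserves the admissible semantics, and faithfully preserves the complete, preferred and stable semantics.*

Thus Translation 1 satisfies the hypotheses of all three lower bounds below, after applying Theorem 3.1 where an ADF is required.

## 4 Limits of Translations

### 4.1 Making AFNs Strongly Consistent

We use many copies of a path of four arguments. A choice of *mode* decides which two arguments of each path can be accepted, and these two can only be accepted together.

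**Construction 1.** Let $m\ge2$ and $[m]=\{1,\dots,m\}$. Write the numbers $0,\dots,m-1$ with $\lceil\log_2m\rceil$ bits. Let $\Phi$ consist of the maps $\varphi:[m]\to\{1,2,3\}$ for which $\varphi(i)$ depends on at most one fixed bit of $i-1$. Put $\Phi_i^\tau=\{\varphi\in\Phi\mid\varphi(i)=\tau\}$.

The AFN $FN_m$ has as arguments the **modes** $\varphi\in\Phi$, an argument $u$, and **blocks** $\{a_i,b_i,c_i,d_i\}$ for $i\in[m]$. Distinct modes attack each other, $u$ attacks itself, and each block has the attacks $a_i\to b_i\to c_i\to d_i$. The supporting sets are:

| Argument | First supporting set | Second supporting set |
|---|---|---|
| $a_i$ | $\{d_i\}\cup\Phi_i^2$ | $\{c_i\}\cup\Phi_i^1$ |
| $b_i$ | $\{d_i\}\cup\Phi_i^1\cup\Phi_i^2$ | $\{u\}\cup\Phi_i^3$ |
| $c_i$ | $\{b_i\}\cup\Phi_i^2\cup\Phi_i^3$ | $\{u\}\cup\Phi_i^2$ |

We have $|\Phi|\le9\lceil\log_2m\rceil$. The constant maps are modes, and any two distinct indices receive each of the nine pairs of values under some mode.

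**Lemma 4.1.** *Let $P_i^1=\{a_i,d_i\}$, $P_i^2=\{a_i,c_i\}$ and $P_i^3=\{b_i,d_i\}$. The nonempty admissible sets of $FN_m$ are exactly the sets $\{\varphi\}\cup\bigcup_{i\in I}P_i^{\varphi(i)}$ with $\varphi\in\Phi$ and $I\subseteq[m]$.*

**Example 1.** If $\varphi(i)=1$, then $a_i$ defends $d_i$ by cutting off the support that $b_i$ gives to $c_i$. If $\varphi(i)=3$, then $d_i$ is defended by the attack of $b_i$ on $c_i$. Both roles of $b_i$ are therefore used.

A translation may rearrange all of these relations. We show that, unless it adds many arguments, some block still has a link with both roles.

**Theorem 4.2.** *Let $n=4m+|\Phi|+1$ be the number of arguments of $FN_m$. Every strongly consistent AFN that preserves the admissible semantics of $FN_m$, and faithfully preserves its preferred semantics, has at least*
$$m/5-|\Phi|-1=n/20-O(\log n)$$
*auxiliary arguments.*

### 4.2 Making EAFCs Strongly Consistent

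The analogue of Theorem 4.2 fails for EAFCs, as Section 4.4 will show. Here the obstruction is the way in which admissible sets grow into complete ones. Our frameworks have one part that calls for attacking links and another that rules them out.

**Construction 2.** A **triangle framework** is an EAFC whose arguments are an argument $t$, a set $S$ of **switches**, a set $K$ of **keys**, and
$$W=\{x_{i,v},\,y_{i,v}\mid i\in[m],\ v\in\mathbb Z_3\}.$$
The six arguments with first index $i$ form **block** $i$. Each of $S$ and $K$ is partitioned into pairs of **twins**. The attacks are as follows.

1. $t$ attacks each switch and each key, and the singleton of its twin is a defense set. For a switch there is no other defense set.
2. $t$ attacks $y_{i,v}$. The defense sets are $\{x_{i,v}\}$ and the singletons of the switches.
3. $x_{i,v-1}$ attacks $x_{i,v}$. The defense sets are $\{y_{i,v}\}$ and the singletons of the switches.
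4. Any further attack goes from a switch to a member of $W$.

For $q\in\mathbb Z_3^m$, put
$$G_q=\{t\}\cup K\cup\{x_{i,q_i},y_{i,q_i}\mid i\in[m]\},\qquad N_q=S\cup\{x_{i,q_i+1},y_{i,q_i+1}\mid i\in[m]\},$$
and let $E_q=A\setminus N_q$.

**Lemma 4.3.** *In a triangle framework, $G_q$ is admissible and $E_q$ is stable. If a sequence of admissible sets starts at $G_q$, grows by one argument at a time and ends in a complete extension, then it ends in $E_q$.*

**Example 2.** Take $m=1$ and $K=\emptyset$, and omit the block index. The set $G_0=\{t,x_0,y_0\}$ must grow into $E_0=G_0\cup\{x_2,y_2\}$. Yet it is also included in the stable extension $E_1=G_0\cup\{x_1,y_1\}$.

In general, $G_q\subseteq E_r$ iff $q_i\ne r_i+1$ for all $i$. A translation could use auxiliary arguments to tell such $q$ and $r$ apart. The Sperner capacity of the cyclic triangle shows that this takes exponentially many labels.

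**Theorem 4.4** (Calderbank et al. [10], Blokhuis [11]). *If $M\subseteq\mathbb Z_3^j$ and $|M|>2^j$, then there are distinct $q,r\in M$ with $q_i\ne r_i+1$ for all $i$.*

The alternative is to use attacking links within $W$. We make these expensive by forcing arguments to be accepted in a prescribed order.

**Definition 8.** Let $X_0$ be admissible in an EAFC, let $w_1,\dots,w_L$ be distinct arguments outside it, and put $X_\ell=X_0\cup\{w_1,\dots,w_\ell\}$. These data form a **test with slack** $\lambda$ if:

- for $0\le\ell<L$, the set $X_\ell$ is not complete, and $X_\ell+z$ is not admissible for any $z\notin X_{\ell+1}$;
- every complete extension including $X_L$ omits at most $\lambda$ arguments.

**Lemma 4.5.** *Suppose an ADF with $k$ auxiliary arguments preserves the admissible and complete semantics of an EAFC. For each test with slack $\lambda$, at most $k+\lambda$ of the pairs $(w_\ell,w_{\ell+1})$ are attacking in the ADF.*

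**Construction 3.** The triangle framework $EFC_m$ has no keys and two pairs of switches, $s_1,s_1'$ and $s_2,s_2'$. For $c\in\{1,2\}$, list $W$ block by block as $w_1^c,\dots,w_{6m}^c$, ordering each block as follows:
$$c=1:\ \ y_2,x_0,x_1,x_2,y_0,y_1;\qquad\qquad c=2:\ \ y_1,x_2,x_0,y_0,x_1,y_2.$$
For $1\le\ell<6m$, the switch $s_c$ attacks $w_{\ell+1}^c$, with the sole defense set $\{w_\ell^c\}$.

This framework has linear size and only singleton defense sets, as in Modgil's original formalism [3].

**Theorem 4.6.** *Let $n=6m+5$ be the number of arguments of $EFC_m$. Every strongly consistent EAFC that preserves the admissible and stable semantics of $EFC_m$, and faithfully preserves its complete semantics, has at least $(n-29)/156$ auxiliary arguments.*

### 4.3 Translating EAFCs into Arbitrary BADFs

A BADF can also use joint attacks coming from other blocks, so testing the links inside each block no longer suffices for our argument. We let the keys spell out the sequence to be tested.

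**Construction 4.** For $\kappa\ge1$, put $m=9\kappa$, $L=2\kappa$ and $\beta=\lceil\log_2(6m)\rceil$. Give the members of $W$ distinct names of $\beta$ bits. The triangle framework $EFC^\kappa$ has two switches $s,s'$ and a pair of twin keys for each $(\ell,h,b)\in[L]\times[\beta]\times\{0,1\}$. Let $K(\ell,w)$ be the union of the pairs $(\ell,h,b)$ for which $b$ is bit $h$ of the name of $w$.

The switch $s$ attacks every $w\in W$. The defense sets of this attack are
$$K(1,w),\qquad K(\ell-1,w')\cup\{w'\}\cup K(\ell,w),\qquad K(L,w')\cup\{w'\},$$
where $2\le\ell\le L$ and $w'\in W\setminus\{w\}$. Each attack on a key has the additional defense sets $K(L,w')\cup\{w'\}$ for $w'\in W$.

This framework has $n=8\kappa\beta+54\kappa+3$ arguments and size polynomial in $n$.

**Theorem 4.7.** *Every BADF that preserves the admissible and complete semantics of $EFC^\kappa$ has at least $\kappa=(1/8-o(1))\,n/\log_2n$ auxiliary arguments.*

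By Theorem 3.1, this bound also holds for strongly consistent EAFCs that preserve these two semantics.

### 4.4 Giving Up One Semantics

Both semantics are needed in Theorems 4.6 and 4.7. When only one of them matters, it is enough to record the size of an extension in the auxiliary arguments. The underlying idea, that negation can be avoided on sets of a fixed size, comes from Berkowitz's slice functions [12].

**Translation 2.** Given an EAFC with $n$ arguments, let $\mathcal E$ be either its family of admissible sets or its family of complete extensions. Fix a minimal $G\in\mathcal E$. Take the least $\ell\ge2$ with $\binom{\ell}{\lfloor\ell/2\rfloor}>n$. Add the arguments $t,z,z',s,g,o,u$ and a set $Q$ of $\ell$ further arguments. Choose distinct subsets $Q_0,\dots,Q_n$ of $Q$ of size $\lfloor\ell/2\rfloor$. For $X\in\mathcal E\setminus\{G\}$, put
$$\Lambda(X)=\begin{cases}X\cup Q\cup\{z,s,g\}&\text{if $X$ is preferred,}\\ X\cup Q_{|X|}\cup\{z,s\}&\text{if $X$ is stable but not preferred,}\\ X\cup Q_{|X|}\cup\{z\}&\text{otherwise.}\end{cases}$$
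Replace the original relations by the following ones.

| Attack | Defense sets |
|---|---|
| $t\to a$, for $a\in(A\setminus G)\cup Q\cup\{z,s,g\}$ | all $\Lambda(X)$ containing $a$ |
| $z'\to a$, for $a\in G$ | all $\Lambda(X)$ containing $a$ |
| $t\to z'$ | $\{z\}$ |
| $o\to o$, $o\to z$, $u\to u$ | none |
| $t\to o$ | subsets of $Q$ of size $\lfloor\ell/2\rfloor+1$; sets $Q_j\cup B$ with $B\subseteq A$ of size $j+1$ |
| $g\to o$ | subsets of $A$ properly including a preferred extension |
| $s\to u$ | $X+g$, for $X$ preferred but not stable |
| $t\to u$, present only if $G$ is stable | $\{z\}$ |

**Theorem 4.8.** *Translation 2 yields a strongly consistent EAFC, and hence a BADF, with $\log_2n+O(\log\log n)$ auxiliary arguments. It faithfully preserves the preferred and stable semantics. According to the choice of $\mathcal E$, it also preserves the admissible semantics or faithfully preserves the complete semantics.*

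The number of defense sets in this translation may be exponential.

## 5 Conclusions

Under the preservation properties that Polberg's repair itself has, its linear number of new arguments is necessary for both AFNs and EAFCs. For EAFCs, the worst-case cost of reaching any bipolar ADF is at most logarithmic unless both the admissible and the complete semantics are required, and then it is at least $\Omega(n/\log n)$.

The closest earlier work is Polberg's [6, 9], which supplies the upper bound and a wide range of other translations. Strass [13] and Linsbichler, Pührer and Strass [14] separated BADFs from general ADFs over a fixed set of arguments. Strass also showed that linearly many new arguments remove this difference for two-valued models. Those results concern one semantics at a time. By Theorem 4.8, the extensions of a single one of our four semantics cannot account for Theorems 4.6 and 4.7. We are not aware of published lower bounds on the number of arguments needed to achieve strong consistency.

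We have not optimized the constants, and our upper bounds do not address the grounded semantics. A logarithmic gap remains between Theorem 4.7 and Proposition 3.2. We also leave open whether Theorem 4.2 extends to translations from AFNs into arbitrary BADFs.

## 6 Proof Appendix

### 6.1 Background Appendix

#### 6.1.1 Additional notions and proofs for EAFCs

Call a set $Y$ **$X$-blocked** if $X\cap Y=\emptyset$ and each $y\in Y$ has an attacker $x\in X$ such that every defense set of $(x,y)$ meets $Y$.

**Lemma 6.1.** *If $X$ is conflict-free, then $X^+$ is the greatest $X$-blocked set. If $X$ is admissible and defends $a$, then $X+a$ is admissible and $X^+\subseteq(X+a)^+$.*

**Proof.** The attacks witnessing that $Y$ is blocked form a reinstatement set, so $Y\subseteq X^+$. Conversely, $X^+$ is disjoint from $X$ by conflict-freeness, and the reinstatement sets witness that it is blocked.

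Let $X$ be admissible and defend $a$. No member of $X$ defeats$_X$ $a$, since that member would lie in $X^+$. Hence $a\notin X^+$. Any argument that defeats$_{X+a}$ a member of $X+a$ also defeats$_X$ it, and so lies in $X^+$. Thus $X+a$ is conflict-free. The set $X^+$ is $(X+a)$-blocked, which gives both remaining claims. ∎

#### 6.1.2 Additional notions for AFNs

We use three consequences of Definition 2.

- **(N1)** $A\setminus X^{att}$ is the union of all coherent sets not attacked by $X$. It is therefore coherent and not attacked by $X$. In particular, $X^{att}$ grows with $X$, contains every argument that $X$ attacks, and is disjoint from $X$ when $X$ is strongly coherent.
- **(N2)** A union of admissible sets is admissible if it has no internal attack. This follows from (N1), since unions of coherent sets are coherent.
- **(N3)** If $X\subsetneq X'$ are coherent, then $X+p$ is coherent for some $p\in X'\setminus X$. Take the first term outside $X$ in a sequence witnessing coherence for a member of $X'\setminus X$.

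#### 6.1.3 Additional notions and proofs for ADFs

**Lemma 6.2.** *If $X$ is conflict-free, then $X^{p+}$ is the greatest set $Y$ disjoint from $X$ such that $C_y=out$ throughout $[X,Y]$ for every $y\in Y$. If $X$ is admissible and $a$ is decisively in w.r.t. $(X,X^{p+})$, then $X+a$ is admissible and $X^{p+}\subseteq(X+a)^{p+}$.*

**Proof.** Put $M_0=X$. Obtain $M_{j+1}$ from $M_j$ by adding each $a$ with $C_a(U_a)=in$ for some $X\subseteq U_a\subseteq M_j$, and let $M=\bigcup_jM_j$. The set $A\setminus M$ has the stated property, and by induction every $Y$ with this property avoids all $M_j$. It remains to show that $M=A\setminus X^{p+}$.

Consider an evaluation with $P\subseteq X$ and all $F_a$ disjoint from $X$. Then $C_{a_i}(X\cup T_{a_i})=in$ for each $i$, so by induction all its arguments lie in $M$.

Conversely, let $x\in M$. Put $U_a=X$ for $a\in X$, and for $a\in M\setminus X$ use the witness $U_a$ from the stage at which $a$ was first added. Choose a minimal pair $(T_a,F_a)$ making $a$ decisively in, with $T_a\subseteq U_a$ and $F_a\cap U_a=\emptyset$. Then $F_a\cap X=\emptyset$. Draw arcs from $a$ to the members of $T_a$. Arcs from $X$ stay in $X$, and all other arcs lead to earlier stages.

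Restrict this graph to the arguments reachable from $x$, and let $P$ consist of those reachable from a cycle. Then $P\subseteq X$ and $\bigcup_{a\in P}T_a=P$. List the remaining arguments so that arcs between them point backwards. Either the list ends in $x$, or it is empty and $x\in P$. This evaluation shows that $x\notin X^{p+}$.

For the second claim, put $Y=X^{p+}$. The first claim gives $a\notin Y$. Since $X+a\in[X+a,Y]\subseteq[X,Y]$, the set $X+a$ is conflict-free and discards all of $Y$. Its members therefore remain decisively in. ∎

A **run** in an EAFC or ADF starts at an admissible set and repeatedly adds one new argument that is defended, respectively decisively in, until it reaches a complete extension. By Lemmas 6.1 and 6.2, every admissible set starts a run, all sets of a run are admissible, and their discarded sets only grow. In a framework that preserves the admissible and complete semantics of another, the traces of a run are admissible, grow by at most one argument at a time, and end in a complete extension.

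### 6.2 Translation Appendix

#### 6.2.1 The linear upper bound

**Proof of Proposition 3.2.** Strong consistency is immediate. Write $\hat X=X\cup X^*$, with $t$ added in the EAFC case.

For AFNs, traces of coherent sets are coherent, and $\hat X$ is coherent whenever $X$ is. A coherent set containing $a^*$ contains $a$. As attacks involve only original arguments, a set with trace $X$ discards exactly $X^{att}\cup(X^{att})^*$.

For EAFCs, let $Z\subseteq\hat X$ be conflict-free with trace $X$. Every defeat$_X$ is a defeat$_Z$, so $X$ is conflict-free. By Lemma 6.1, $a^*\in Z^+$ implies $a\in Z^+$, so $Z^+\cap A$ is $X$-blocked. Conversely, if $X$ is conflict-free then so is $\hat X$, and $X^+\cup(X^+)^*$ is $\hat X$-blocked. This set therefore equals $\hat X^+$. Since $t$ is never discarded, an admissible set containing $a^*$ contains $a$.

In both cases, an admissible $Z$ has an admissible trace $X$ and satisfies $Z\subseteq\hat X$, with equality if $Z$ is complete. For admissible $X$, the set $\hat X$ defends $a\in A$ iff $X$ does, and defends $a^*$ iff $a\in X$. So $\hat X$ is admissible, and it is complete or stable iff $X$ is. The map $X\mapsto\hat X$ preserves and reflects inclusion, which settles the preferred semantics. ∎

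#### 6.2.2 The lower bound for AFNs

**Proof of Lemma 4.1.** An admissible set $X$ omits $u$ and contains at most one mode. Suppose it contains none. Coherence excludes $b_i$ and $c_i$, and then $a_i$. For $\varphi\in\Phi_i^2$, the coherent set $\{\varphi,c_i\}$ is not attacked by $X$, so $d_i\notin X$. Hence $X=\emptyset$.

Now let $\varphi\in X$. This mode attacks all other modes and so defends itself. We consider one block and omit its index.

*Case $\varphi(i)=1$.* Coherence excludes $b$ and $c$, and allows $a$ only together with $d$. If $a\notin X$, the coherent set $\{u,\varphi,b,c\}$ is unattacked, so $d\notin X$. If $a$ and $d$ are both present, then $c$ is discarded, since every coherent set containing it contains $b$ or another mode.

*Case $\varphi(i)=2$.* Coherence excludes $b$, and allows $a$ only together with $c$. The coherent set $\{\varphi,c\}$ is unattacked, so $d\notin X$. As $\{u,\varphi,b\}$ is coherent, $c$ is defended iff $a\in X$.

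*Case $\varphi(i)=3$.* Coherence excludes $c$ and hence $a$, and allows $b$ only together with $d$. As $\{u,\varphi,c\}$ is coherent, $d$ is defended iff $b\in X$. If $b\in X$, then $a$ is discarded, since every coherent set containing it contains $c$ or another mode.

In each case $X$ meets the block in $\emptyset$ or $P_i^{\varphi(i)}$. The latter pair, together with $\varphi$, is strongly coherent and defends its members. The claim follows by (N2). ∎

**Proof of Theorem 4.2.** Let $FN'$ be such an AFN, with argument set $A'$ and $k$ auxiliary arguments. All attacks and supports below refer to $FN'$. Let $O$ be the set of its $k'=k+|\Phi|+1$ arguments outside the blocks, and suppose $m>5k'$.

By Lemma 4.1, any two block arguments lie in a common admissible set unless they are neighbors on a path $a_i,b_i,c_i,d_i$. Hence attacks between block arguments can join only such neighbors.

*Step 1: three chains.* Fix $\tau\in\{1,2,3\}$, let $\varphi$ be the constant mode $\tau$, and put $S_i=\{\varphi\}\cup P_1^\tau\cup\dots\cup P_i^\tau$ for $0\le i\le m$. The only preferred extension of $FN_m$ containing $\varphi$ is $S_m$. By faithfulness, $FN'$ also has only one preferred extension containing $\varphi$, and it includes every admissible set containing $\varphi$.

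Let $X_i$ be the union of the admissible sets of $FN'$ that contain $\varphi$ and have their trace inside $S_i$. By (N2), $X_i$ is admissible. Its trace is $S_i$, and $X_0\subseteq\dots\subseteq X_m$. Put $\Delta_i=X_i^{att}\setminus X_{i-1}^{att}$.

Call $i\in[m]$ **$\tau$-quiet** if neither $X_i\setminus X_{i-1}$ nor $\Delta_i$ meets $O$. By (N1), an argument becomes accepted or discarded at most once along the chain. So at most $k'$ indices are not $\tau$-quiet.

*Step 2: quiet indices.* Let $i$ be $\tau$-quiet. By (N3), we can write $P_i^\tau=\{p,p'\}$ so that $Z=X_{i-1}+p$ is coherent. Then $X_i=Z+p'$. The set $Z$ is strongly coherent, but its trace is not admissible. As the members of $X_{i-1}$ remain defended, $p$ has an attacker $g$ in $U=A'\setminus Z^{att}$.

The set $U$ is coherent and not attacked by $Z$. Since $g\in X_i^{att}$, the argument $p'$ attacks some $y\in U$. Both $g$ and $y$ lie in $\Delta_i$, so they are block arguments. Thus $g$ is a neighbor of $p$, $y$ is a neighbor of $p'$, and
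$$g\to p,\qquad p\not\to g,\qquad p'\to y. \tag{1}$$

*Step 3: a forced support.* Take $\tau=1$. For a quiet $i$ we have $\{p,p'\}=\{a_i,d_i\}$, so $\{g,y\}=\{b_i,c_i\}\subseteq\Delta_i$. The sets $\Delta_j$ are pairwise disjoint and avoid $X_m$. Any further member of $\Delta_i$ is therefore $b_j$ or $c_j$ for an index $j$ that is not 1-quiet. This happens for at most $2k'$ quiet indices $i$. As $m>5k'$, we can fix an $i$ that is quiet for all three chains and has $\Delta_i=\{g,y\}$ in the first.

We claim that $y$ belongs to a supporting set of $g$. Let $V=A'\setminus X_i^{att}$, so that $U\subseteq V\cup\{g,y\}$. Since $U$ is coherent, every supporting set of $g$ meets $U\setminus\{g\}$. If none contains $y$, all of them meet $V$, and $V+g$ is coherent. But $X_i$ does not attack $V$. It does not attack $g$ either, because $Z$ does not and $p'$ is not a neighbor of $g$. This contradicts $g\in X_i^{att}$.

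*Step 4: a forced attack.* Omit the index $i$. There are two possibilities in the first chain.

If $p=d$, then $d\not\to c$, $a\to b$, and $b$ belongs to a supporting set of $c$. Apply (1) to the second chain, whose pair is $\{a,c\}$. There $p=a$ would give $a\not\to b$, so $p=c$. Hence $b$ or $d$ attacks $c$, and it must be $b$.

If $p=a$, then $a\not\to b$, $d\to c$, and $c$ belongs to a supporting set of $b$. Apply (1) to the third chain, whose pair is $\{b,d\}$. There $p=d$ would give $d\not\to c$, so $p=b$. Hence $a$ or $c$ attacks $b$, and it must be $c$.

Both possibilities violate strong consistency. Therefore $m\le5k'$. ∎

#### 6.2.3 The lower bounds for EAFCs

**Proof of Lemma 4.3.** Let $G_q\subseteq X\subseteq E_q$. Every $z\in N_q$ receives an attack from $G_q$ whose defense sets are singletons in $N_q\setminus\{z\}$. The attacker is $x_{i,q_i}$ for $z=x_{i,q_i+1}$, and $t$ otherwise. So $N_q$ is $X$-blocked, and $X+z$ is not conflict-free for any $z\in N_q$.

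Every attack on a member of $G_q$ either comes from $N_q$ or has a defense set inside $G_q$. The same holds with $E_q$ in place of $G_q$. By Lemma 6.1, $G_q$ is admissible and $E_q$ is stable.

A sequence as in the statement cannot leave $E_q$. Its last set discards $N_q$, so it defends and hence contains each $x_{i,q_i-1}$. It then also defends and contains each $y_{i,q_i-1}$, and so equals $E_q$. ∎

**Proof of Lemma 4.5.** Take a run from an admissible set with trace $X_0$. By Definition 8, its traces pass through $X_0,\dots,X_L$. Let $Z_\ell$ be the set of the run just before $w_\ell$ is added. Say that an argument is **settled in phase** $\ell$ if it belongs to $Z_{\ell+1}\cup Z_{\ell+1}^{p+}$ but not to $Z_\ell\cup Z_\ell^{p+}$.

Suppose $(w_\ell,w_{\ell+1})$ is attacking and only $w_\ell$ is settled in phase $\ell$. For any $U\in[Z_\ell,Z_\ell^{p+}]$ we then have $U+w_\ell\in[Z_{\ell+1},Z_{\ell+1}^{p+}]$. Hence $C_{w_{\ell+1}}(U+w_\ell)=in$, and so $C_{w_{\ell+1}}(U)=in$. By Lemma 6.2, $Z_\ell+w_{\ell+1}$ is admissible. Its trace $X_{\ell-1}+w_{\ell+1}$ is not, a contradiction.

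So each attacking pair requires some other argument to be settled in its phase. If that argument is not auxiliary, it becomes discarded and is missing from the final trace. There are thus at most $k+\lambda$ candidates, and each is settled at most once. ∎

For the next two proofs, fix for each $q\in\mathbb Z_3^m$ a run of the target framework from an admissible set with trace $G_q$. Denote its last set by $\hat E_q$. By Lemma 4.3, this set has trace $E_q$.

Suppose that
$$q\ne r,\qquad q_i\ne r_i+1\ \text{ for all }i,\qquad \hat E_q\cap H=\hat E_r\cap H. \tag{2}$$
Then the run for $q$ starts inside $\hat E_r$ and eventually leaves it. We call the first argument added outside $\hat E_r$ the **exit argument**.

**Proof of Theorem 4.6.** Let $EFC'$ be such an EAFC, with $k$ auxiliary arguments.

*Step 1: two tests.* For $c\in\{1,2\}$, the admissible set $X_0=\{t,s_c,s_c'\}$ and the list $w_1^c,\dots,w_{6m}^c$ form a test with slack 2 in $EFC_m$. Indeed, each $X_\ell$ is conflict-free and blocks the other two switches. For $\ell<6m$, every remaining attack on $w_{\ell+1}^c$ has a defense set inside $X_\ell$, so $X_\ell$ defends this argument and is not complete. Adding any other single argument creates a defeat by $t$ or $s_c$. Finally, $X_{6m}$ omits two arguments.

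Call a block $i$ **good** if, for every $v$, neither $x_{i,v}$ nor $y_{i,v}$ attacks $x_{i,v+1}$ in $EFC'$. Each of these six pairs is consecutive in one of the two lists. Apply Lemma 4.5 to the ADF given by Theorem 3.1. The set $J$ of good blocks then satisfies
$$|J|\ge m-2(k+2). \tag{3}$$

*Step 2: defeaters.* Each $E_r$ is the trace of a stable extension of $EFC'$. This extension is complete, so by faithfulness it equals $\hat E_r$. For each $i$, we can thus choose $d(r,i)\in\hat E_r$ that defeats$_{\hat E_r}$ $x_{i,r_i+1}$. Call $I\subseteq J$ **free for** $r$ if there are no distinct $i,i'\in I$ with $d(r,i)$ in block $i'$.

We claim that (2) cannot hold if $I$ is free for $r$ and $q$ agrees with $r$ outside $I$. Suppose it does. Let $a$ be the exit argument and $X\subseteq\hat E_r$ the set to which it is added. Then $a$ is $x_{i,r_i+1}$ or $y_{i,r_i+1}$ for some $i\in I$ with $q_i=r_i-1$. In the second case, $t$ would defeat $a$ within the trace of $X+a$. So $a=x_{i,r_i+1}$.

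Since $X\subseteq\hat E_r$, the argument $d(r,i)$ also defeats$_X$ $a$. As $X$ defends $a$, we get $d(r,i)\in X^+\subseteq\hat E_q^+$. Thus
$$d(r,i)\in\hat E_r\setminus\hat E_q=\{x_{i',r_{i'}},\,y_{i',r_{i'}}\mid q_{i'}\ne r_{i'}\}.$$
The case $i'=i$ contradicts goodness, and the case $i'\ne i$ contradicts freeness. This proves the claim.

*Step 3: counting.* Fix $I\subseteq J$. Group the vectors $r$ for which $I$ is free according to $\hat E_r\cap H$ and their entries outside $I$. By Step 2 and Theorem 4.4, each group has at most $2^{|I|}$ members. For uniformly random $r$, this gives
$$\Pr_r[I\text{ is free for }r]\le2^k(2/3)^{|I|}.$$

Now put each member of $J$ into $I$ independently with probability $1/6$. For fixed $r$, freeness is the intersection of at most $|J|$ decreasing events, each of probability $35/36$. Harris's inequality [15] says that, in a product measure, an intersection of decreasing events has probability at least the product of their probabilities. Averaging over $r$ and $I$, we obtain
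$$(35/36)^{|J|}\le2^k\,\mathbb E\big[(2/3)^{|I|}\big]=2^k(17/18)^{|J|}.$$
Hence $(35/34)^{|J|}\le2^k$. As $(35/34)^{24}>2$, we have $|J|\le24k$. Together with (3), this gives $k\ge(m-4)/26=(n-29)/156$. ∎

**Proof of Theorem 4.7.** *Step 1: all sequences are tests.* Let $w_1,\dots,w_L\in W$ be distinct. The set $X_0=\{t,s,s'\}\cup\bigcup_\ell K(\ell,w_\ell)$ is admissible, and it includes $K(\ell,w)$ only for $w=w_\ell$.

For $\ell<L$, every attack on $w_{\ell+1}$ has a defense set inside $X_\ell$, so $X_\ell$ is not complete. Any other member of $W$ added to $X_\ell$ is defeated by $s$. An added key is defeated by $t$, since its twin is missing, it completes no set $K(L,w')$, and $w_L\notin X_\ell$. Finally, every attack of the framework has a defense set inside $X_L$, so a complete extension including $X_L$ contains all arguments. We thus have a test with slack 0.

*Step 2: few exceptional arguments.* Suppose a BADF as in the theorem has $k<\kappa$ auxiliary arguments. Consider the pairs of distinct members of $W$ that are not supporting. By bipolarity they are attacking. No $\kappa$ of them are pairwise disjoint, since their concatenation would be a test contradicting Lemma 4.5.

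Let $V$ consist of the arguments in a maximal disjoint family of such pairs. Then $|V|\le2\kappa-2$, and every pair of distinct members of $W\setminus V$ is supporting. The set $Z=H\cup V\cup S$ has fewer than $3\kappa$ members.

*Step 3: a contradiction.* The **type** of $q$ records, for each member of $Z$, whether it lies in $\hat E_q$, in $\hat E_q^{p+}$ or in neither. There are at most $27^\kappa$ types, so one is shared by at least $3^{9\kappa}/27^\kappa=729^\kappa>2^m$ vectors. By Theorem 4.4, two vectors $q,r$ of this type satisfy (2).

Let $a$ be the exit argument and $X\subseteq\hat E_r$ the set to which it is added. Put $Y=X^{p+}\subseteq\hat E_q^{p+}$. As the types agree, $a\in W\setminus V$.

Take any $U\in[\hat E_r,\hat E_r^{p+}]$. Then $U\setminus Y\in[X,Y]$, so $C_a(U\setminus Y)=in$. Each $y\in U\cap Y$ is discarded by $\hat E_q$ but not by $\hat E_r$. It therefore lies in $N_q\setminus Z\subseteq W\setminus V$ and differs from $a$. All these pairs $(y,a)$ are supporting, so $C_a(U)=in$.

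Thus $a$ is decisively in w.r.t. $(\hat E_r,\hat E_r^{p+})$. Since $a\notin\hat E_r$, this contradicts completeness. Hence $k\ge\kappa$, and the asymptotic form follows from $n=(8+o(1))\kappa\log_2\kappa$. ∎

#### 6.2.4 The logarithmic upper bound

**Proof of Theorem 4.8.** Strong consistency can be read off the table. There are $\ell+7=\log_2n+O(\log\log n)$ auxiliary arguments. Put $\hat G=G+t$, and $\hat X=\Lambda(X)\cup\{t,z'\}$ for $X\in\mathcal E\setminus\{G\}$.

*Each $\hat X$ is complete.* Every attack on a member of $\hat X$ has a defense set inside $\hat X$ or comes from $\{o,z'\}\setminus\hat X$. So $\hat X$ is conflict-free. Let $Y$ consist of all arguments outside $\hat X+u$. This set is $\hat X$-blocked:

- A member of $Y$ other than $z'$ and $o$ is attacked by $t$ or by $z'\in\hat X$, and belongs to every defense set of that attack.
- If $z'\in Y$, then $z\in Y$.
- The argument $o$ is defeated by $g$ if $g\in\hat X$, and by $t$ otherwise. No defense set contains $u$, so every defense set of this defeat meets $Y$.

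Hence $\hat X$ is admissible. By Lemma 6.1 it is complete, as the arguments outside it are discarded or self-defeating.

*Other admissible sets.* Let $Z$ be admissible. It omits $o$ and $u$, and it does not discard $t$. If $z\notin Z$, then $Z$ includes no $\Lambda(X)$, so $Z\subseteq\hat G$. If such a $Z$ is complete, it contains $t$, blocks $\{z,z'\}$ and equals $\hat G$.

If $z\in Z$, then $z'$ is not discarded, so $Z\setminus\{t,z'\}$ is a nonempty union of sets $\Lambda(X)$. Moreover $o$ is discarded, so it is defeated by $t$ or $g$.

- If $g\in Z$, then $\Lambda(X)\subseteq Z$ for some preferred $X$. As $Q\subseteq Z$, the defeater of $o$ must be $g$. This forces $Z\cap A=X$.
- If $g\notin Z$, the defeater is $t$. Then $Z\cap Q=Q_j$ for some $j$, all sets $X$ in the union have size $j$, and $|Z\cap A|\le j$. So there is only one such $X$.

In both cases $\Lambda(X)\subseteq Z\subseteq\hat X$, and $Z=\hat X$ if $Z$ is complete.

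The complete extensions are therefore exactly the sets $\hat X$ with $X\in\mathcal E$. If $\mathcal E$ is the family of admissible sets, then $G=\emptyset$, and the traces of the admissible sets are exactly the members of $\mathcal E$.

*Preferred and stable extensions.* If $X\in\mathcal E$ is not preferred, choose a preferred $P\supsetneq X$. Then $P\ne G$ and $\hat X\subsetneq\hat P$. Conversely, $\hat X\subseteq\hat P$ implies $X\subseteq P$. So $\hat X$ is preferred iff $X$ is.

Finally, every defense set not included in $\hat X$ meets $Y$. Hence $\hat X$ is stable iff one of its members defeats $u$. By the last two rows of the table, this happens iff $X$ is stable. ∎
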